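\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\DeclareMathOperator{\e}{E}
\DeclareMathOperator{\p}{Pr}
\DeclareMathOperator{\dir}{Dirichlet}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Familial inference for linear models: the Bayesian bootstrap is tractable and the frequentist bootstrap is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A familial test asks whether a finding holds for every centre in the Huber family, from the median to the mean. In a linear model, the test traces the whole Huber regression path once per bootstrap draw. This paper shows that its feasibility depends on which bootstrap is used. Under the Bayesian bootstrap, the expected number of knots on the path is $O(n^2p\log^{3/2}n)$ for every $n\times p$ design of full column rank and every response. Order $n^{3/2}$ can occur with one covariate. For rational data, the posterior probability that a coefficient's family meets a given interval can therefore be estimated to a prescribed additive error in randomized polynomial time. Under Efron's bootstrap, with $p$ allowed to grow with $n$, it is NP-hard to tell whether the corresponding probability is at most 0.01 or at least 0.99. There are also datasets whose resampled paths have $2^{\Omega(n/\log^3n)}$ pieces with high probability.
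\end{abstract}

\section{Introduction}

A regression finding is usually reported for one notion of centre, although the science behind it seldom says which. An effect on the conditional mean may vanish for the conditional median. \citet{Thompson2024} addressed this ambiguity for location problems through familial inference, which tests all the centres generated by the loss of \citet{Huber1964} together. For a regression coefficient $\beta_1$, the corresponding hypotheses are
\begin{equation}
\label{eq:hyp}
\mathrm{H}_0:\beta_1(\lambda)\in\mathcal{M}_0\text{ for some }\lambda>0\quad\text{vs.}\quad\mathrm{H}_1:\beta_1(\lambda)\notin\mathcal{M}_0\text{ for all }\lambda>0,
\end{equation}
where $\lambda$ is the Huber parameter. Their test draws weights from the Bayesian bootstrap \citep{Rubin1981}, computes the entire family for each draw, and records how often it meets $\mathcal{M}_0$.

The location test is practical because of a crossing lemma. As $\lambda$ decreases, an observation that leaves the quadratic part of the loss never comes back, so the family has at most $n$ knots. \citet{Thompson2024} name linear models as the next step and point out that the path is still piecewise linear there. Algorithms that follow this path go back to \citet{Clark1986}; see also \citet{Madsen1993}. In regression, however, observations can come back, and piecewise linearity says nothing about how often. The related lasso and support vector machine paths can have exponentially many pieces \citep{Mairal2012,Gartner2012}. It is thus unclear whether the familial posterior probability can be computed efficiently at all.

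Our first result is that it can. For any fixed data with an $n\times p$ design of rank $p$, the expected number of knots under the Bayesian bootstrap is $O(n^2p\log^{3/2}n)$. The constant is universal. The bound involves no sampling model, condition number, or restriction on $\lambda$. It yields a randomized polynomial-time algorithm for the posterior probability of an interval null. The linear bound of the location problem does fail, since the expectation can be of order $n^{3/2}$ when $p=1$.

Our second result is that the bootstrap of \citet{Efron1979} has no such property. When $p$ may grow with $n$, even a rough approximation to the probability that a resample satisfies $\mathrm{H}_0$ is NP-hard. The two bootstraps agree to first order in regular problems \citep{Lo1987,Praestgaard1993} and are often treated as interchangeable. For familial inference they differ in computational complexity, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

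A small example shows where the difference comes from. Suppose that one coefficient is determined by $m$ observations at $-1$ and $m$ observations at $1$, and that $\lambda$ is small. If the two groups receive unequal total weights, the coefficient is held near one end. If the totals are tied, it moves across almost the whole interval at no cost. Integer weights produce a tie with probability of order $m^{-1/2}$, and we show that this is enough to build a Boolean circuit out of a regression. Dirichlet weights never tie. Our first result shows that their near ties cannot be exploited either, however the data are chosen.

Polynomial bounds on related paths are known from smoothed analysis \citep{Spielman2004}, notably for the lasso with Gaussian noise added to its design \citep{Li2018,Sharma2026}. We leave the data untouched and use only the randomness that defines the posterior. Section~\ref{sec:relation} gives a fuller comparison.

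\section{Familial test for linear models}

\subsection{Inference problem}

The data $(x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$, $i=1,\ldots,n$, are fixed throughout, with $n\geq2$. The design $X$ has rows $x_i^\top$ and rank $p$. It may or may not contain an intercept. The Huber loss is $\ell_\lambda(r)=r^2/2$ for $|r|<\lambda$ and $\ell_\lambda(r)=\lambda|r|-\lambda^2/2$ otherwise. Given nonnegative weights $w=(w_1,\ldots,w_n)$, the Huber family consists of the solutions of
\begin{equation}
\label{eq:opt}
\min_{\beta\in\mathbb{R}^p}\sum_{i=1}^nw_i\ell_\lambda(y_i-x_i^\top\beta),\qquad\lambda>0.
\end{equation}
We say that $w$ \emph{satisfies} $\mathrm{H}_0$ if some solution, at some $\lambda>0$, has its first coordinate in $\mathcal{M}_0$. Any linear contrast can be made the first coordinate by a change of basis. Dividing the residuals by a preliminary scale estimate only relabels $\lambda$, so we omit the scale.

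\subsection{Bayesian and frequentist bootstraps}

The Bayesian bootstrap takes $w\sim\dir(1,\ldots,1)$. The frequentist bootstrap takes $w_i$ to be the number of times case $i$ appears in $n$ draws with replacement. Write $p_{\mathrm{B}}$ and $p_{\mathrm{F}}$ for the probabilities that $w$ satisfies $\mathrm{H}_0$ under these two schemes. The first is the posterior probability of the null in \eqref{eq:hyp}. The decision rule of \citet{Thompson2024} compares it with 0.05 and 0.95.

Problem~\eqref{eq:opt} is unchanged when all weights are multiplied by a constant. We therefore represent the Bayesian bootstrap by independent standard exponential weights.

\section{Huber family}

\subsection{Optimization problem}

Let $\psi(z)=\max\{-1,\min(1,z)\}$ and $r_i=y_i-x_i^\top\beta$. By convexity, $\beta$ solves \eqref{eq:opt} exactly when
\begin{equation}
\label{eq:score}
\sum_{i=1}^nw_i\psi(r_i/\lambda)x_i=0.
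\end{equation}
The \emph{pattern} of $(\lambda,\beta)$ is the vector $s$ with $s_i=0$ if $|r_i|<\lambda$ and $s_i=\sign(r_i)$ otherwise. Its \emph{inliers} form the set $A=\{i:s_i=0\}$, and $X_A$ denotes their rows of $X$. If $X_A$ has rank $p$, a solution with pattern $s$ must equal $\bar\beta+\lambda\eta$, where
\begin{equation}
\label{eq:piece}
H=\sum_{i\in A}w_ix_ix_i^\top,\qquad\bar\beta=H^{-1}\sum_{i\in A}w_iy_ix_i,\qquad\eta=H^{-1}\sum_{i\notin A}w_is_ix_i.
\end{equation}
Its residuals are
\begin{equation}
\label{eq:resid}
r_i=a_i+\lambda g_i,\qquad a_i=y_i-x_i^\top\bar\beta,\qquad g_i=-x_i^\top\eta.
\end{equation}
A \emph{knot} is a value of $\lambda$ at which the solution has $|r_i|=\lambda$ for some $i$. Observations $i$ and $j$ are \emph{copies} if $(x_i,y_i)=\pm(x_j,y_j)$. Lemma~\ref{lem:regular} shows that the Bayesian bootstrap needs no general position assumption on the data.

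\begin{lemma}
\label{lem:regular}
Under the Bayesian bootstrap, the following hold almost surely.
\begin{enumerate}
\item For every $\lambda>0$, the solution $\beta(\lambda)$ is unique and its inlier rows have rank $p$.
\item The path is continuous, has finitely many knots, and is linear between them.
\item At each knot, the observations with $|r_i|=\lambda$ are copies of one another, and they are inliers on exactly one side of the knot.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:huber} contains the proof.

\subsection{Pathwise optimization routine}

By Lemma~\ref{lem:regular}, once copies are merged, exactly one entry of the pattern changes at each knot. Algorithm~\ref{alg:path} therefore recovers the whole family almost surely. It is a weighted version of the continuation method of \citet{Clark1986}.

\begin{algorithm}[ht]
\caption{Pathwise optimization for the Huber regression family}
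\label{alg:path}
\begin{tabbing}
\quad Input the data and weights, and merge copies by adding their weights \\
\quad Initialize $s=0$ and $\lambda=\infty$, then repeat: \\
\quad\quad 1. Compute $\bar\beta$, $\eta$, $a$, and $g$ from \eqref{eq:piece} and \eqref{eq:resid} \\
\quad\quad 2. Let $\lambda^+$ be the largest candidate $a_i/(\pm1-g_i)$ in $(0,\lambda)$, or 0 if there is none \\
\quad\quad 3. Output the piece $(\bar\beta,\eta)$ between $\lambda^+$ and $\lambda$, and stop if $\lambda^+=0$ \\
\quad\quad 4. For the maximizing $i$, set $s_i=0$ if $s_i\neq0$, and $s_i=\sign(a_i+\lambda^+g_i)$ otherwise \\
\quad\quad 5. Set $\lambda=\lambda^+$
\end{tabbing}
\vspace{-1em}
\end{algorithm}

Initialization costs $O(n^2p)$ arithmetic operations. With rank-one updates of $H^{-1}$, each later step costs $O(np)$. What remains is to count the steps.

\section{Complexity}

\subsection{Bayesian bootstrap}

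Let $N$ be the number of knots. The letters $C$ and $c$ denote positive universal constants whose values may change between appearances.

\begin{theorem}
\label{thm:knots}
For every $X\in\mathbb{R}^{n\times p}$ of rank $p$ and every $y\in\mathbb{R}^n$, with $n\geq2$, the Bayesian bootstrap satisfies
\begin{equation*}
\e(N)\leq Cn^2p\log^{3/2}n.
\end{equation*}
In particular, Algorithm~\ref{alg:path} draws an exact posterior family in $O(n^3p^2\log^{3/2}n)$ expected arithmetic operations.
\end{theorem}

The proof, in Appendix~\ref{app:bayes}, replaces the crossing lemma by a statement about the weights. A Huber fit at one value of $\lambda$ is also the fit at a slightly larger value, provided the outliers are slightly downweighted. Under this move no residual changes, so observations cross in one direction only. The move also loses little probability, because its Jacobian is bounded below. These facts bound the expected number of knots in terms of the length of the curve traced by the scores $\psi(r_i/\lambda)$. We then show that most of this length is covered over a set of $O(np\log n)$ scales of $\lambda$, whatever the data.

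The expected number of knots need not be linear in $n$, even with one covariate.

\begin{proposition}
\label{prop:lower}
For all sufficiently large $n$, there are data with $p=1$ for which the Bayesian bootstrap has $\e(N)\geq cn^{3/2}$.
\end{proposition}

Theorem~\ref{thm:knots} counts operations on real numbers. To compare the two bootstraps in one model of computation, we also state its consequence for bit complexity.

\begin{theorem}
\label{thm:easy}
Let the data be rational with $X$ of rank $p$, and let $\mathcal{M}_0$ be an interval, possibly a point, with rational or infinite endpoints. Given $0<\delta<1/2$, a randomized algorithm returns a number within $\delta$ of $p_{\mathrm{B}}$ with probability at least $1-\delta$, in time polynomial in the input length and $1/\delta$.
\end{theorem}

These two results are also proved in Appendix~\ref{app:bayes}.

\subsection{Frequentist bootstrap}

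Exponential examples for path algorithms are delicate, and one might expect any resampling of the cases to destroy them. The next theorem shows otherwise.

\begin{theorem}
\label{thm:hard}
Let $\mathcal{M}_0=\{0\}$, and allow $p$ to grow with $n$.
\begin{enumerate}
\item A 3-SAT formula can be converted in polynomial time into rational data, with $n\geq100$ and $X$ of rank $p$, such that $p_{\mathrm{F}}\geq1-1/n$ if the formula is satisfiable and $p_{\mathrm{F}}\leq1/n$ otherwise.
\item For infinitely many $n$, there are data with $X$ of rank $p$ such that, with probability at least $1-1/n$ under the frequentist bootstrap, every piecewise linear path of solutions has at least $2^{cn/\log^3n}$ pieces.
\end{enumerate}
\end{theorem}

Hence Theorem~\ref{thm:easy} is false for $p_{\mathrm{F}}$, even with $\delta=1/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof, in Appendix~\ref{app:freq}, also shows that deciding $\mathrm{H}_0$ for the equally weighted sample is NP-hard.

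The construction adds up many coefficients of the kind described in the introduction. A predictable fraction of them are tied, so their rescaled sum moves freely over an interval close to $[-1,1]$ and is stopped at its ends. Such sums act as the gates of a circuit that runs through every truth assignment as $\lambda$ varies.

The hardness does not rest on how a solution is selected when there are several, or on near misses of the null. With high probability, all solutions have $\beta_1\leq-0.8$ at every $\lambda$ when the formula is unsatisfiable. When it is satisfiable, all solutions have $\beta_1\geq0.6$ at some $\lambda$.

\subsection{Relation to smoothed analysis}
\label{sec:relation}

\citet{Li2018} bound the length of the lasso path with high probability after Gaussian perturbation of every design entry, and \citet{Sharma2026} gives a bound in expectation. Huber regression is a lasso with one extra parameter per case \citep{She2011}, but a perturbation of that lasso's design is no longer a Huber problem. Closer to our setting, \citet{Kelner2006} and \citet{Bach2025} perturb the right-hand side of a linear program and keep its matrix. They also draw a random auxiliary objective, and their running times involve the bit length or the scaling of the problem. Here the path is prescribed by the test, and the bound depends only on $n$ and $p$.

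Several ingredients have precedents. Counting the scales on which a path moves is an idea of \citet{Vavasis1996}, whose bound involves a condition number of the matrix. Random weights remove the need for one here. Making a long path solve an NP-hard problem follows \citet{Disser2019}. Our circuit uses iterated folding maps, as in \citet{Telgarsky2016}, and piecewise linear logic gates, as in \citet{Katz2017}. To our knowledge, the reweighting argument and the hardness under resampling are new.

\section{Concluding remarks}

The Bayesian bootstrap entered familial inference as a convenient nonparametric posterior. For linear models it also guarantees that the test can be carried out in polynomial time on any full-rank dataset. Resampling cases gives no such guarantee, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The results concern computation and do not address the size of the test. The hard datasets are artificial: they have no intercept, their entries span many orders of magnitude, and $p$ grows with $n$. Growth of $p$ is unavoidable, since there are only polynomially many patterns when $p$ is fixed. Theorem~\ref{thm:hard} also does not cover schemes that impose the null before resampling.

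The exact growth rate under the Bayesian bootstrap remains open. For one covariate, our bounds place the worst-case exponent of $n$ between $3/2$ and $2$.

\appendix

\section{Huber family}
\label{app:huber}

In this appendix and the next, the weights are independent standard exponentials. We put $t=1/\lambda$ and $z_i=tr_i$. On a pattern whose inlier rows have rank $p$, equation~\eqref{eq:resid} becomes
\begin{equation}
\label{eq:z}
z_i=ta_i+g_i.
\end{equation}
Here $H$ and $a$ depend only on the inlier weights. The vector $g$ is linear in the other weights, with
\begin{equation}
\label{eq:dg}
\partial g_i/\partial w_j=-s_jx_i^\top H^{-1}x_j,\qquad j\notin A.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
There are finitely many patterns, so we may discard a null event for each. If $X_A$ has rank below $p$, fix $d\neq0$ with $X_Ad=0$. A solution with this pattern would give $\sum_{i\notin A}w_is_ix_i^\top d=0$ by \eqref{eq:score}. Since $Xd\neq0$, this event is null. The loss is therefore strictly convex near every solution, which proves the first claim.

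The values of $\lambda$ with a given pattern form an interval, since by \eqref{eq:resid} they are described by linear inequalities. At a positive endpoint of this interval, the limit of $\bar\beta+\lambda\eta$ solves \eqref{eq:score}. Uniqueness then gives continuity. Infinitely many knots would require $a_i=0$ and $g_i=s_i$ for some pattern and some $i\notin A$. This forces $x_i\neq0$, and the event is null by \eqref{eq:dg}. The second claim follows.

For the third claim, suppose $|z_i|=|z_j|=1$ at some $t$, with $i\neq j$. After changing the signs of these observations if necessary, $ta_i+g_i=ta_j+g_j=1$. Fix the pattern and condition on all weights except $w_i$ and $w_j$, which fixes $H$ and $a$. There are three cases, up to exchanging $i$ and $j$.
\begin{itemize}
\item If $x_i$ and $x_j$ are linearly independent, then $(g_i,g_j)$ has a density by \eqref{eq:dg}. It almost surely avoids the set $\{(1-ta_i,1-ta_j):t>0\}$.
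\item If $x_i\neq0$ and $x_j=\kappa x_i$, then $t(y_j-\kappa y_i)=1-\kappa$. Either the observations are copies, or $t$ is determined by the data. In the latter case the event $g_i=1-ta_i$ is null.
\item If $x_i=x_j=0$, then $y_i=y_j=1/t$ and the observations are copies.
\end{itemize}
Thus only one set of copies can change status at a knot. If they did not, the same formula \eqref{eq:z} would hold on both sides. Its slope $a_i$ is nonzero because knots are isolated. Then $|z_i|-1$ would change sign, a contradiction.
\end{proof}

\section{Bayesian bootstrap}
\label{app:bayes}

\subsection{Proof of Theorem~\ref{thm:knots}}

Let $\mathcal{S}$ be the set of patterns of all pairs $(\lambda,\beta)\in(0,\infty)\times\mathbb{R}^p$, whether or not they are solutions. This set does not depend on $w$. A pattern is determined by the position of $(\lambda,\beta)$ relative to the $2n$ hyperplanes $r_i=\pm\lambda$. The usual count of faces in a hyperplane arrangement gives
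\begin{equation}
\label{eq:patterns}
|\mathcal{S}|\leq\sum_{k=0}^{p+1}2^k\binom{2n}{k}\leq(4n+1)^{p+1}.
\end{equation}
Define
\begin{equation*}
W=\sum_{i=1}^nw_i,\qquad G=\Big(\sum_{i=1}^n\frac1{w_i}\Big)^{1/2},\qquad S=\max_{s\in\mathcal{S}}\sum_{i=1}^n|s_i|(1-w_i).
\end{equation*}
The zero pattern belongs to $\mathcal{S}$, so $0\leq S\leq n$. With $A$ and $a$ taken from the solution at $t$, define also
\begin{equation*}
R(t)=\Big(\sum_{i\in A}w_ia_i^2\Big)^{1/2},\qquad V=\int_0^\infty R(t)\,dt.
\end{equation*}
Thus $R(t)^2$ is the residual sum of squares from weighted least squares on the inliers. By \eqref{eq:z}, $V$ is the weighted length of the curve $t\mapsto(\psi(z_i))_{i\leq n}$. The normal equations give
\begin{equation}
\label{eq:orth}
\sum_{i\in A}w_ia_ig_i=0.
\end{equation}

We will show that $\e(N)\leq\e[(1+S)GV]$. Lemma~\ref{lem:reweight} supplies the change of weights behind this inequality. Lemmas~\ref{lem:length} and~\ref{lem:moments} bound its right-hand side.

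\begin{lemma}
\label{lem:reweight}
Fix $t>0$ and $0<\epsilon\leq1/2$, and put $\theta=1-\epsilon$. With $z=z(t,w)$, define
\begin{equation*}
T(w)_i=m_iw_i,\qquad m_i=\max\{\theta,\min(1,1/|z_i|)\}.
\end{equation*}
For almost every $w$, the solution at $(\theta t,T(w))$ is unique and $z(\theta t,T(w))=\theta z(t,w)$. Moreover, every measurable $\Phi\geq0$ satisfies
\begin{equation*}
\e[\Phi(w)]\geq\e\big[\Phi(T(w))\exp(-\epsilon S-n\epsilon^2)\big].
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of positive $w$ for which a solution at $t$ has inlier rows of rank $p$ and has $|z_i|\notin\{1,1/\theta\}$ whenever $x_i\neq0$. This set is open, and it has probability one by Lemma~\ref{lem:regular} and \eqref{eq:dg}. If $x_i=0$, then $z_i$ does not depend on $w$. Hence the pattern is locally constant on $\Omega$ and $T$ is smooth there.

Checking the ranges $|z_i|\leq1$, $1<|z_i|<1/\theta$, and $|z_i|\geq1/\theta$ in turn gives
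\begin{equation*}
m_i\psi(\theta z_i)=\theta\psi(z_i).
\end{equation*}
So the solution $\beta$ at $(t,w)$ also solves \eqref{eq:score} at $(\theta t,T(w))$. Its inlier set can only have grown, so it is the unique solution there. In particular, $T(w)$ determines $\beta$, hence $z$, hence $w$. The map $T$ is therefore injective on $\Omega$.

We next bound its Jacobian. Differentiating \eqref{eq:score} gives $\partial z_i/\partial w_j=-\psi(z_j)x_i^\top H^{-1}x_j$. Let $J=\{i:1<|z_i|<1/\theta\}$. For $i\notin J$, the multiplier $m_i$ is locally constant, so row $i$ of the Jacobian matrix is $m_i$ times the $i$th unit vector. For $i,j\in J$,
\begin{equation*}
\frac{\partial T_i}{\partial w_j}=\frac{w_i}{z_i^2}\left\{\frac{|z_i|}{w_i}1(i=j)+s_is_jx_i^\top H^{-1}x_j\right\}.
\end{equation*}
The matrix in braces is a positive diagonal matrix plus a positive semidefinite matrix. Its determinant is at least that of the diagonal summand. The Jacobian determinant of $T$ is thus at least $\prod_{i=1}^nm_i$. Restricting the expectation to $T(\Omega)$ and changing variables yields
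\begin{equation*}
\e[\Phi(w)]\geq\e\Big[\Phi(T(w))\prod_{i=1}^nm_ie^{(1-m_i)w_i}\Big].
\end{equation*}

Since $\log(1-u)\geq-u-u^2$ on $[0,1/2]$, the logarithm of the product is at least $-\sum_i(1-m_i)(1-w_i)-n\epsilon^2$. Finally,
\begin{equation*}
\sum_{i=1}^n(1-m_i)(1-w_i)=\int_0^\epsilon\sum_{i:|z_i|\geq1/(1-u)}(1-w_i)\,du\leq\epsilon S,
\end{equation*}
because the inner sum runs over the nonzero entries of the pattern of $(\lambda/(1-u),\beta)$.
\end{proof}

Let $K$ be the maximum of 1 and all the values $|g_i|$ that occur on the path. The next lemma shows that $V$ depends only logarithmically on $K$.

\begin{lemma}
\label{lem:length}
Almost surely, $V\leq2\{nW\log(2K)\}^{1/2}$.
\end{lemma}

\begin{proof}
The function $Q(t)=\sum_iw_i\psi(z_i)^2$ is continuous and takes values in $[0,W]$. Between knots, \eqref{eq:z} and \eqref{eq:orth} give $Q'(t)=2\sum_{i\in A}w_iz_ia_i=2tR(t)^2$. Hence
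\begin{equation}
\label{eq:energy}
\int_0^\infty tR(t)^2\,dt\leq W/2.
\end{equation}

Let $r^*$ be the residual vector of $\lim_{\lambda\to0}\beta(\lambda)$. Each residual is $K$-Lipschitz in $\lambda$, so $|z_i-tr_i^*|\leq K$. Every inlier at $t$ therefore has $t|r_i^*|\leq2K$. Put
\begin{equation*}
U=\{t>0:1\leq t|r_i^*|\leq2K\text{ for some }i\}.
\end{equation*}
Then $\int_Udt/t\leq n\log(2K)$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{equation*}
\int_UR(t)\,dt\leq\{nW\log(2K)/2\}^{1/2}.
\end{equation*}

For $t\notin U$, every inlier has $t|r_i^*|<1$. As $R(t)^2$ is a minimal sum of squares, it is at most $\sum_{i\in A}w_i(r_i^*)^2$. It follows that
\begin{equation*}
R(t)\leq\sum_{i=1}^nw_i^{1/2}|r_i^*|\,1(t|r_i^*|<1),\qquad t\notin U.
\end{equation*}
The right-hand side has integral at most $\sum_iw_i^{1/2}\leq(nW)^{1/2}$. Adding the two bounds and using $K\geq1$ completes the proof.
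\end{proof}

\begin{lemma}
\label{lem:moments}
It holds that $\e[(1+S)GV]\leq Cn^2p\log^{3/2}n$.
\end{lemma}

\begin{proof}
We first show that badly conditioned patterns rarely occur. For $s\in\mathcal{S}$ with $X_A$ of rank $p$, let
\begin{equation*}
\chi(s)=\max\{\|Xd\|_\infty:\|X_Ad\|_\infty\leq1\}.
\end{equation*}
Suppose $\chi(s)>1$. Fix a maximizer $d$ and an index $j\notin A$ with $|x_j^\top d|=\chi(s)$. If $s$ occurs anywhere on the path, then \eqref{eq:score} gives
\begin{equation*}
\Big|\sum_{i\notin A}w_is_ix_i^\top d\Big|\leq\sum_{i\in A}w_i.
\end{equation*}
Given the other weights, this confines $w_j$ to an interval of length $2\sum_{i\in A}w_i/\chi(s)$. The exponential density is at most one, so $s$ occurs with probability at most $2n/\chi(s)$. The largest value $\chi^*$ of $\chi$ on the path thus satisfies $\p(\chi^*>u)\leq2n|\mathcal{S}|/u$ for $u\geq1$.

By \eqref{eq:z} and \eqref{eq:orth}, $\sum_{i\in A}w_ig_i^2\leq\sum_{i\in A}w_iz_i^2\leq W$. Hence $|g_i|\leq GW^{1/2}$ for inliers. Since $g=-X\eta$ and $GW^{1/2}\geq1$, we obtain $K\leq\chi^*GW^{1/2}$. Also $\p(G^2>u)\leq n^2/u$ and $\p(W>u)\leq n/u$. Together these give $\p(K>u^2)\leq4n^2|\mathcal{S}|/u$ for $u\geq1$. Writing $\|\cdot\|_k$ for the $L^k$ norm and using \eqref{eq:patterns},
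\begin{equation*}
\|\{\log(2K)\}^{1/2}\|_9\leq C(p\log n)^{1/2}.
\end{equation*}

For $u\geq0$, we have $\e[e^{u(1-w_i)}]=e^u/(1+u)\leq e^{u^2/2}$. A Chernoff bound and a union bound give $\p(S>u)\leq|\mathcal{S}|e^{-u^2/(2n)}$, so
\begin{equation*}
\|1+S\|_9\leq C(np\log n)^{1/2}.
\end{equation*}

Split $G^2=G_1^2+G_2^2$, where $G_1^2$ collects the terms with $w_i>1/n$. Then $\e(G_1^2)\leq n(1+\log n)$. By subadditivity of $u\mapsto u^{3/4}$, we also have $\e(G_2^{3/2})\leq n\int_0^{1/n}u^{-3/4}\,du=4n^{3/4}$. Hence
\begin{equation*}
\|G\|_{3/2}\leq C(n\log n)^{1/2}.
\end{equation*}
Lastly, $\|W^{1/2}\|_9\leq Cn^{1/2}$. The claim follows from Lemma~\ref{lem:length} and H\"older's inequality with exponents $(3/2,9,9,9)$.
\end{proof}

We can now prove Theorem~\ref{thm:knots}.

\begin{proof}
For a set $D$ of observations, define
\begin{equation*}
F_D(w)=\Big\{\min_\beta\sum_{i\in D}w_i(y_i-x_i^\top\beta)^2\Big\}^{1/2}\Big\{\sum_{i\in D}\frac1{w_i}\Big\}^{1/2}.
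\end{equation*}
If $D\subseteq A$, the minimal sum of squares on $A$ is at least that on $D$ plus $\sum_{i\in A\setminus D}w_ia_i^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{eq:increment}
F_A(w)\geq F_D(w)+\sum_{i\in A\setminus D}|a_i|.
\end{equation}
For $0<\theta\leq1$, let $F^\theta(t,w)$ be $F_D(w)$ with $D=\{i:|z_i(t,w)|<\theta\}$, and set it to zero where the solution is not unique. Put $I^\theta=\int_0^\infty F^\theta(t,w)\,dt$. Then $I^\theta\leq I^1\leq GV$, which is integrable by Lemma~\ref{lem:moments}.

Take $\theta=1-\epsilon$. Since $a_i=\partial z_i/\partial t$ between knots, \eqref{eq:increment} implies
\begin{equation*}
I^1-I^\theta\geq\sum_{i=1}^n\int_0^\infty1(\theta\leq|z_i|<1)\left|\frac{\partial z_i}{\partial t}\right|dt.
\end{equation*}
By Lemma~\ref{lem:regular}, each knot has a side on which some $|z_i|$ approaches 1 from below. For each $w$ and all sufficiently small $\epsilon$, these approaches make separate contributions of $\epsilon$ to the right-hand side. Therefore
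\begin{equation}
\label{eq:count}
N\leq\liminf_{\epsilon\to0}\frac{I^1-I^{1-\epsilon}}{\epsilon}\quad\text{almost surely}.
\end{equation}

The map $T$ of Lemma~\ref{lem:reweight} multiplies $z$ by $\theta$ and leaves the inlier weights unchanged. Hence $F^\theta(\theta t,T(w))=F^1(t,w)$. Apply that lemma with $\Phi=F^\theta(\theta t,\cdot)$ and integrate over $t$:
\begin{equation*}
\begin{split}
\e(I^\theta)&=\theta\int_0^\infty\e[F^\theta(\theta t,w)]\,dt \\
&\geq\theta\e[I^1\exp(-\epsilon S-n\epsilon^2)]\geq\e[I^1(1-\epsilon-\epsilon S-n\epsilon^2)].
\end{split}
\end{equation*}
Thus $\e(I^1-I^\theta)/\epsilon\leq\e[(1+S+n\epsilon)I^1]$. Fatou's lemma and \eqref{eq:count} give $\e(N)\leq\e[(1+S)GV]$, and Lemma~\ref{lem:moments} bounds this expectation. The operation count follows from the cost per step of Algorithm~\ref{alg:path}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

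\begin{proof}
Let $m=\lfloor n/7\rfloor$ and let $\delta>0$ be small. Take the following observations $(x,y)$, and pad the sample with $(0,0)$:
\begin{itemize}
\item $2m$ anchors $(1,1)$;
\item for $l=1,\ldots,m$, a block of one observation $(1/2,\delta^{2l})$ and three observations $(1/2,-\delta^{2l})$;
\item $m$ probes $(1,i\delta^{2m+2})$, $i=1,\ldots,m$.
\end{itemize}
Let $W_{\mathrm a}$ and $W_{\mathrm p}$ be the total weights of the anchors and probes. In block $l$, let $u_l$ be the weight of the first observation and $v_l$ the total weight of the other three.

For $k=0,\ldots,m$, evaluate the left-hand side of \eqref{eq:score} at $\lambda_k=\delta^{2k+1}$ and $\beta=b\lambda_k$. It is nonincreasing in $b$. As $\delta\to0$, it converges to a continuous function of $b$ whose value at $b=1$ is
\begin{equation*}
Z_k=W_{\mathrm a}-W_{\mathrm p}+\sum_{l\leq k}\frac{u_l-v_l}2-\sum_{l>k}\frac{u_l+v_l}4.
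\end{equation*}
For small $\delta$, all probes therefore have $z_i<-1$ at $\lambda_k$ if $Z_k>0$, and $z_i>-1$ if $Z_k<0$. When $Z_{k-1}<0<Z_k$, each probe has $r_i=-\lambda$ somewhere in $(\lambda_k,\lambda_{k-1})$. These $m$ knots are distinct because the probes always have distinct residuals.

Let $Y_k$ be $Z_k$ with the term from block $k$ removed. The event $Z_{k-1}<0<Z_k$ occurs if $u_k>4$, $v_k<1$, and $Y_k\in[0,1]$. The first two conditions have constant probability and are independent of the third. The variable $Y_k-W_{\mathrm a}$ has mean $1-2m$ and variance at most $2m$, so it is within $2m^{1/2}$ of its mean with probability at least $1/2$. It is independent of $W_{\mathrm a}$. By Stirling's formula, the gamma density of $W_{\mathrm a}$ is at least $cm^{-1/2}$ within $3m^{1/2}$ of $2m$ when $m$ is large. Hence $\p(Z_{k-1}<0<Z_k)\geq cm^{-1/2}$. Summing over $k$ and applying Fatou's lemma gives $\liminf_{\delta\to0}\e(N)\geq cm^{3/2}$.
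\end{proof}

\subsection{Proof of Theorem~\ref{thm:easy}}

\begin{proof}
Run Algorithm~\ref{alg:path} and check whether the first coordinate meets $\mathcal{M}_0$ on each piece. For a given pattern, Cramer's rule expresses $\bar\beta$, $\eta$, and the candidates as rational functions of $w$ of degree $O(p)$. The knot at which the pattern is entered is itself one of its candidates. The run only compares candidates with each other and with zero, and checks signs and endpoint values on each piece. Its sequence of patterns and its answer are therefore determined by the signs of a fixed family of $O(3^nn^2)$ polynomials in $w$, each of degree $O(p)$.

Round the weights up to multiples of $2^{-P}$, one coordinate at a time. Given the other coordinates, a polynomial in the family is either identically zero in the current coordinate or has $O(p)$ roots. Rounding that coordinate changes its sign with probability $O(p2^{-P})$. For a suitable $P=O(n+\log(1/\delta))$, the rounded and exact runs thus agree with probability at least $1-\delta/8$.

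The rounded weights are scaled geometric variables. They can be sampled in polynomial time, with $O(P)$ bits each, to within joint total variation distance $\delta/8$. Each step is then rational linear algebra on inputs of polynomial length. Abort the run if a step is undefined, or if the number of knots exceeds $8/\delta$ times the bound in Theorem~\ref{thm:knots}. By Markov's inequality, the exact run exceeds this limit with probability at most $\delta/8$.

One run now takes polynomial time and returns a binary variable whose mean is within $\delta/2$ of $p_{\mathrm{B}}$. By Hoeffding's inequality, it suffices to average $O(\delta^{-2}\log(1/\delta))$ independent runs.
\end{proof}

\section{Frequentist bootstrap}
\label{app:freq}

We describe a circuit that tolerates errors in its saturation levels, encode it as a regression, and show that the encoding survives resampling. New notation in this appendix is local to it.

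\subsection{The circuit}

Take a formula with $v$ variables and three literals per clause. The circuit has a real input $\xi_0$ and gates
\begin{equation*}
\xi_k=\pi_k\big(\phi_k(\xi_0,\ldots,\xi_{k-1})\big),\qquad k=1,\ldots,M.
\end{equation*}
Here $\phi_k$ is affine, and $\pi_k$ is the projection onto an interval $I_k$ whose endpoints are within $0.1$ of $-1$ and $1$. A gate is \emph{high} or \emph{low} if it equals the upper or lower endpoint of its interval. The maps $\phi_k$ do not depend on the intervals and are defined in the following order.
\begin{enumerate}
\item Put $u_0=\xi_0-3$. For $k=1,\ldots,v$, put $\phi_k=4u_{k-1}$ and $u_k=4(u_{k-1}-\xi_k)$.
\item For each $k\leq v$, add two literal gates, with arguments $8\xi_k-4$ and $-8\xi_k-4$.
\item For each clause, add a gate with argument $2(\xi+\xi'+\xi''+2)$, where $\xi,\xi',\xi''$ are its literal gates.
\item Combine the clause gates successively by gates with argument $2(\xi+\xi'-1)$. The last gate is $\xi_M$.
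\end{enumerate}
The number $M$ is linear in the numbers of variables and clauses, and all coefficients are integers with $O(v)$ bits.

\begin{lemma}
\label{lem:circuit}
For every truth assignment, some input in $[1,5]$ makes each of $\xi_1,\ldots,\xi_v$ high or low according to the assignment. If the assignment satisfies the formula, this input makes $\xi_M$ high. If the formula is unsatisfiable, $\xi_M$ is low for every real input.
\end{lemma}

\begin{proof}
Set $\xi_1,\ldots,\xi_v$ to the required endpoints. Put $u_v=0$ and $u_{k-1}=\xi_k+u_k/4$. By backward induction, $|u_k|\leq2$ for all $k$. So $4u_{k-1}$ has the sign of $\xi_k$ and absolute value at least $1.6$. The input $3+u_0$ therefore produces these gate values.

A literal gate is low when its value $\pm\xi_k$ is at most zero, and high when that value is at least $0.9$. A clause gate has argument at most $-1.4$ if all its literals are low, and at least $1.4$ if one is high. A combining gate has argument at least $1.6$ if both its inputs are high, and at most $-1.6$ if one is low. This proves the second claim. For the third, declare variable $k$ true when $\xi_k>0$. Some clause fails under this assignment, and its three literal gates are low.
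\end{proof}

\subsection{The data}

Let $m=\lceil C_0\log M\rceil$ for a large universal constant $C_0$, and let $h=m^2$. Let $q$ be the probability that two independent Poisson variables of mean $m$ are equal. Choose a rational $\kappa$ with $|\kappa hq-1|\leq1/20$, which can be done in polynomial time.

The regression parameters are $\xi_0$, $\zeta$, and $\gamma_{kl}$ for $1\leq k\leq M$ and $1\leq l\leq h$. In terms of these, define
\begin{equation*}
\xi_k=\kappa\sum_{l=1}^h\gamma_{kl},\qquad\rho_k=\xi_k-\phi_k(\xi_0,\ldots,\xi_{k-1}),\qquad k=1,\ldots,M.
\end{equation*}
Put $n=m(2Mh+M+4)$. Consider the sum of the absolute values of all coefficients of $\rho_1,\ldots,\rho_M$, constants included, computed both in terms of $\xi_0,\ldots,\xi_M$ and in terms of the parameters. Let $B$ be the smallest integer that is at least both sums, $n$, $\kappa h$, and $10^4$. Set
\begin{equation*}
\delta=(2B)^{-M}/10,\qquad\epsilon=\delta/B^3,\qquad\Gamma=B^4/\delta.
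\end{equation*}

An observation is specified by its residual, an affine function of the parameters. The data contain a \emph{group} of $m$ identical observations for each of the following residuals:
\begin{equation*}
\begin{array}{lll}
\text{walls:} & \Gamma(1-\gamma_{kl})\ \text{ and }\ \Gamma(-1-\gamma_{kl}), & \text{for all }k,l, \\
\text{links:} & \epsilon^k\rho_k, & \text{for all }k, \\
\text{input:} & -4\xi_0\ \text{ and }\ 200-\xi_0, & \\
\text{guard:} & -4\zeta\ \text{ and }\ B^3-\zeta. &
\end{array}
\end{equation*}
All entries have polynomial bit length. Each parameter has rows involving it alone, so the design has full column rank. A rational change of basis makes
\begin{equation*}
\beta_1=\xi_M-\zeta/100
\end{equation*}
the first coefficient. We continue to work with the original parameters.

Given integer weights summing to $n$, let $w_{kl}^+$ and $w_{kl}^-$ be the total weights of the walls at $\gamma_{kl}=1$ and $\gamma_{kl}=-1$. Let $J_{kl}$ be $\{1\}$, $\{-1\}$, or $[-1,1]$ according as $w_{kl}^+-w_{kl}^-$ is positive, negative, or zero. Put $I_k=\kappa\sum_lJ_{kl}$. Call the weights \emph{regular} if every group has total weight in $[2m/3,4m/3]$ and every $I_k$ has endpoints within $0.1$ of $-1$ and $1$.

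\begin{lemma}
\label{lem:resample}
If $C_0$ is large enough, then $n\geq100$ and the frequentist bootstrap weights are regular with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
First take independent Poisson weights of mean one. The group totals are independent Poisson variables of mean $m$. Each falls outside $[2m/3,4m/3]$ with probability at most $2e^{-cm}$.

By Chebyshev's inequality, a Poisson variable of mean $m$ has at least half its mass on $O(m^{1/2})$ integers. The Cauchy--Schwarz inequality then gives $q\geq cm^{-1/2}$. The upper endpoints of $J_{k1},\ldots,J_{kh}$ are independent signs of mean $q$, and the lower endpoints are independent signs of mean $-q$. By Hoeffding's inequality, each sum is within $hq/25$ of its mean except with probability $2e^{-chq^2}\leq2e^{-cm}$. In that case the endpoints of $I_k$ are as required.

Poisson weights thus fail to be regular with probability at most $Cne^{-cm}$. The bootstrap weights are Poisson weights conditioned to sum to $n$, an event of probability at least $cn^{-1/2}$. They fail with probability at most $Cn^{3/2}e^{-cm}$. Since $m\leq n\leq7Mm^3$, both claims hold for large $C_0$.
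\end{proof}

The next lemma shows that, for regular weights, the regression evaluates the circuit with intervals $I_k$.

\begin{lemma}
\label{lem:simulate}
For regular weights, all solutions of \eqref{eq:opt} have the following properties.
\begin{enumerate}
\item For every $\lambda>0$, we have $|\xi_0|\leq400$, $|\gamma_{kl}|\leq400$, and $0<\zeta\leq\min(\lambda/8,B^3)$. If $\lambda\geq B^3$, then $\zeta\geq B^3/33$.
\item If $\lambda\leq B^3$, then $|\xi_k-\pi_k(\phi_k(\xi_0,\ldots,\xi_{k-1}))|\leq2\delta$ for $k=1,\ldots,M$.
\item For every $x\in[1,5]$, there is a $\lambda\leq160$ at which every solution has $|\xi_0-x|\leq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, we differentiate the loss divided by $\lambda$. Every group weight lies in $[1,n]$, and the ratio of any two is at most 2.

Let $L$ be the largest of $|\xi_0|$ and the $|\gamma_{kl}|$, and suppose $L>400$. Differentiate with respect to a parameter attaining $L$. Its two wall or input groups contribute terms of the same sign, each of magnitude at least $\psi(L/(2\lambda))$. The links contribute at most $B^2\epsilon\,\psi(\epsilon BL/\lambda)$ in magnitude, which is smaller. The derivative is then nonzero, a contradiction. Hence $L\leq400$, and $|\rho_k|\leq B^2$ for all $k$.

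If the guard groups have weights $w$ and $w'$, then $4w\psi(4\zeta/\lambda)=w'\psi((B^3-\zeta)/\lambda)$. As $w'\leq2w$, this forces $0<\zeta<B^3$ and $16w\zeta=w'\min(\lambda,B^3-\zeta)$. The first claim follows.

For the second claim, let $\omega_k$ be the weight of link group $k$, and put
\begin{equation*}
f_k=\omega_k\epsilon^k\psi(\epsilon^k\rho_k/\lambda),\qquad D_k=\sum_{j=1}^Mf_j\frac{\partial\rho_j}{\partial\xi_k}.
\end{equation*}
Then $|D_k|\leq B^2\epsilon=\delta/B$ for $0\leq k\leq M$. Put $\theta=\lambda/\Gamma\leq\delta/B$. The first-order condition for $\gamma_{kl}$ is
\begin{equation*}
w_{kl}^+\psi\Big(\frac{\gamma_{kl}-1}{\theta}\Big)+w_{kl}^-\psi\Big(\frac{\gamma_{kl}+1}{\theta}\Big)=-\frac{\kappa D_k}{\Gamma}.
\end{equation*}
The right-hand side has magnitude below one. Outside the $\theta$-neighbourhoods of $-1$ and $1$, the left-hand side takes the integer values $-(w_{kl}^++w_{kl}^-)$, $w_{kl}^--w_{kl}^+$, and $w_{kl}^++w_{kl}^-$, from left to right. So $\gamma_{kl}$ is within $\theta$ of $J_{kl}$. It is within $\theta$ of the lower endpoint if $D_k>0$, and of the upper endpoint if $D_k<0$. Summing over $l$, the same statements hold for $\xi_k$ and $I_k$, with $\theta$ replaced by $\kappa h\theta\leq\delta$.

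If $|\rho_k|\leq\delta$, the second claim now follows because $\pi_k$ is 1-Lipschitz. Suppose $\rho_k>\delta$. For $j>k$ we have $\epsilon^j|\rho_j|\leq\epsilon^k\rho_k$, and so $|f_j|\leq n\epsilon f_k$. Since $\rho_j$ does not involve $\xi_k$ when $j<k$, it follows that $D_k\geq(1-B^2\epsilon)f_k>0$. Thus $\xi_k$ is within $\delta$ of the lower endpoint of $I_k$, while $\phi_k=\xi_k-\rho_k$ lies below that endpoint. The claim holds in this case too, and the case $\rho_k<-\delta$ is symmetric.

For the third claim, let $w$ and $w'$ be the weights of the input groups, and take $\lambda=16wx/w'\leq160$. The first-order condition for $\xi_0$ is
\begin{equation*}
4w\psi(4\xi_0/\lambda)=w'\psi((200-\xi_0)/\lambda)-D_0.
\end{equation*}
The right-hand side has magnitude below $4w$, so $|\xi_0|<\lambda/4\leq40$. Then $200-\xi_0\geq\lambda$, and the condition gives $\xi_0=x-\lambda D_0/(16w)$. Hence $|\xi_0-x|\leq10\delta/B\leq\delta$.
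\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Fix regular weights and a solution at some $\lambda\leq B^3$. Suppose $|\xi_0-x|\leq\delta$. Let $e_k$ be the largest difference between $\xi_0,\ldots,\xi_k$ and the corresponding values of the exact circuit with input $x$. Lemma~\ref{lem:simulate} gives $e_k\leq Be_{k-1}+2\delta$, so
\begin{equation}
\label{eq:error}
e_M\leq(2B)^M\delta=0.1.
\end{equation}
For $\lambda\geq B^3$, the same lemma gives $\beta_1\leq B^2-B^3/3300<-1$, whatever the formula.

Suppose the formula is unsatisfiable. For $\lambda\leq B^3$, Lemma~\ref{lem:circuit} and \eqref{eq:error} with $x=\xi_0$ give $\beta_1\leq\xi_M\leq-0.8$. No solution at any $\lambda$ has $\beta_1=0$, so the weights do not satisfy $\mathrm{H}_0$.

Suppose the formula is satisfiable. Take the input $x$ of a satisfying assignment, and the corresponding $\lambda\leq160$ from Lemma~\ref{lem:simulate}. Every solution there has $\xi_M\geq0.8$ and $\zeta\leq20$, so $\beta_1\geq0.6$. Assume no solution at any $\lambda$ has $\beta_1=0$. Each solution set is nonempty and convex, so $\beta_1$ has a single sign at each $\lambda$. The solutions are uniformly bounded and \eqref{eq:score} is preserved under limits, so the set of $\lambda$ with either sign is closed in $(0,\infty)$. Both sets are nonempty, which contradicts connectedness. Hence the weights satisfy $\mathrm{H}_0$.

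Lemma~\ref{lem:resample} now gives the first claim of the theorem. If we take $\kappa=1/h$ instead, unit weights are regular, and the same argument proves NP-hardness for the equally weighted sample.

For the second claim, use $v$ variables and a single clause. Then $M=3v+1$ and $n=O(v\log^3v)$. For regular weights, Lemmas~\ref{lem:circuit} and~\ref{lem:simulate} and \eqref{eq:error} show that $(\xi_1,\ldots,\xi_v)$ visits all $2^v$ open orthants along any path of solutions. A line segment meets at most $v+1$ of them. The path therefore has at least $2^v/(v+1)\geq2^{cn/\log^3n}$ pieces.
\end{proof}

\end{document}
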